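# Forbidden Signed Minors for Tightness of LP Relaxations of Subpolynomial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sherali-Adams relaxation of order $r$ solves MAP inference exactly on graphs of treewidth below $r$. For binary pairwise models a much lower order can suffice, depending on which edges are attractive and which are repulsive. We prove a dichotomy for every class of signed graphs that is closed under signed minors. Consider models on $n$ variables with polynomially bounded integer potentials and a unique MAP configuration. If the class omits some planar signed graph, then a relaxation of order $n^{o(1)}$ is tight for all such models, whatever their treewidth. Otherwise, some of them need order $\Omega(\sqrt n)$. For classes of the first kind and arbitrary real potentials, order $n^{o(1)}$ makes the integrality gap at most any fixed inverse polynomial times the largest edge strength.

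## 1 INTRODUCTION

Finding a most likely configuration of a binary pairwise graphical model (MAP inference) is NP-hard. A standard approach is to optimize over the Sherali-Adams polytope $\mathbb L_r$, which requires consistent marginals on all sets of at most $r$ variables (Sherali and Adams, 1990). We write LP+$\mathbb L_r$ for this relaxation, and call it *tight* if its optimum is attained at an integral point. Its size grows exponentially in $r$, so one would like to know which models need only a low order.

### 1.1 Treewidth, Signed Minors and Tightness

LP+$\mathbb L_r$ is tight whenever the graph has treewidth less than $r$ (Wainwright and Jordan, 2004). Edge signs give further conditions. LP+$\mathbb L_3$ is tight on almost balanced models of any treewidth (Weller et al., 2016). Weller (2016) showed that tightness for all potentials with given signs is closed under signed minors, and identified the forbidden minors for $r=2$ and $r=3$.

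Rowland, Pacchiano and Weller (2017) showed that the correspondence with treewidth fails at $r=4$. They also observed that, since planar MAP inference is NP-hard, some planar graph must be an obstruction unless P=NP. As a candidate they suggested a signing of a large grid.

We ask whether signed grids are the *only* reason that a high order is ever needed. We show that they are, when high means polynomial in the number of variables, under the assumptions on the potentials given below.

### 1.2 Main Contributions

Let $D_k$ be the $k\times k$ grid with each edge replaced by two parallel edges, one attractive and one repulsive. The *gap* of a relaxation is the difference between its optimum and the true optimum. We write $W_{ij}$ for the edge potentials.

**Theorem 1.** *For every $k$ there is a constant $C$ with the following property. Take a model on $n\ge16$ variables whose signed graph has no $D_k$ signed minor, with all $|W_{ij}|\le1$ and arbitrary singleton potentials. For every $0<\varepsilon\le1$ and integer $h\ge1$, the gap of LP+$\mathbb L_r$ is at most $\varepsilon$ whenever*
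$$r\ \ge\ n^{2/h}\,\big(\log(n/\varepsilon)\big)^{Ch^3}. \tag{1}$$

**Theorem 2.** *Let $\mathcal C$ be a class of signed graphs closed under signed minors. Consider models on $n\ge16$ variables with signed graph in $\mathcal C$, integer potentials, all $|W_{ij}|\le W$, and a unique MAP configuration.*

*(i) If $\mathcal C$ omits some planar signed graph, then LP+$\mathbb L_r$ is tight for all these models whenever*
$$r\ \ge\ \exp\!\big(C'(\log n)^{3/4}(\log\log (nW))^{1/4}\big),$$
*where $C'$ depends only on $\mathcal C$. This bound is $n^{o(1)}$ whenever $\log W=n^{o(1)}$.*

*(ii) Otherwise, there are arbitrarily large such models, with all potentials bounded by $n^{O(1)}$, for which tightness requires $r=\Omega(\sqrt n)$.*

Part (i) covers grids whose repulsive edges lie on the border, grids with a bounded number of frustrated faces, and graphs with a bounded number of disjoint frustrated cycles. On these classes, treewidth and deletion to a balanced graph give only polynomial bounds. Part (ii) is a routine construction.

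The proof has three parts. In §3 we show that a graph without $D_k$ has a separator made of few short paths, provided that every vertex is close to a frustrated cycle. In §4, the main part, we construct a metric for which this holds and for which short paths can be fixed after conditioning on few variables. In §5 we glue solutions across the separator.

### 1.3 Related Work

Algorithms for the closely related independent set problem are known for several classes closed under odd minors (Fiorini et al., 2025; Choi et al., 2025; Fiorini et al., 2026). The last of these papers conjectures that polynomial time is possible exactly when a planar graph is excluded. Those algorithms rely on embeddings and decompositions. Our result places the threshold at the same point for a single generic LP, but it does not give polynomial time. Magen and Moharrami (2009) obtained multiplicative approximation guarantees from Sherali-Adams relaxations on minor-free graphs.

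We use several known ideas:

- roof duality (Hammer et al., 1984);
- conditioning until correlations are small (Barak et al., 2011);
- region growing (Leighton and Rao, 1999);
- path separators (Abraham and Gavoille, 2006);
- neighborhood covers built from vertex orders (Grohe et al., 2017).

The test function in Lemma 6 imitates the power test functions of Moser (1961).

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 LP Relaxations for MAP Inference

MAP inference on a graph $H=(V,E)$ minimizes the energy
$$f(x)=-\sum_{i\in V}\theta_ix_i-\sum_{ij\in E}W_{ij}x_ix_j,\qquad x\in\{0,1\}^V.$$
A *pseudodistribution* $\mu$ of order $r$ is a consistent family of distributions on the sets of at most $r$ variables. The gap of LP+$\mathbb L_r$ is $g_r(f)=\min f-\min_\mu\mathbb E_\mu f$. It is zero for $r\ge|V|$.

To *query* a variable is to sample it and condition on the outcome. This lowers the order by one and preserves all remaining marginals on average.

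### 2.2 Signed Graphs

Edges are attractive ($W_{ij}\ge0$) or repulsive ($W_{ij}\le0$). A closed walk is *frustrated* if it uses an odd number of repulsive edges. A signed graph is *balanced* if it has no frustrated cycle. A *signed minor* is obtained by deletions, contractions of attractive edges, and flips of all signs at a vertex. We allow parallel edges in minors and discard loops. Every planar signed graph is a signed minor of some $D_k$.

An energy is *valid* if it respects the signs and all $|W_{ij}|\le1$. We call $H$ *$(r,\gamma)$-accurate* if $g_r(f)\le\gamma|E(H')|$ for every subgraph $H'$ and every valid $f$ on $H'$.

**Notation.** Fix $k,n,\varepsilon,h$ as in Theorem 1. Implicit constants depend only on $k$. Put
$$\delta=\varepsilon\exp(-C_0\log^2n),\qquad L=\log(1/\delta),$$
where $C_0$ is a large constant. We may assume that the right side of (1) is less than $n$. Taking $C$ large, every quantity of size $L^{O(h^3)}$ below is then at most $n$.

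### 2.3 Clauses and Overrides

A *literal* $u$ is $x_i$ or $1-x_i$, and $\bar u$ is its negation. An attractive edge carries the clauses $\bar x_i\vee x_j$ and $x_i\vee\bar x_j$. A repulsive edge carries $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$.

An energy is in *clause form* if it is a constant plus the total weight of violated clauses, for some nonnegative weights. The two weights on an edge then sum to $|W_{ij}|$. A clause $\bar u\vee v$ of positive weight gives an arc $a=(u\to v)$ and its *twin* $\bar a=(\bar v\to\bar u)$. Both carry the weight $c_a$ of the clause.

For a set $S$ of literals, $\bar S$ is the set of their negations and $\partial S$ is the set of arcs leaving $S$. We write $a\subseteq S$ if both ends of $a$ lie in $S$. The set $S$ is *consistent* if $S\cap\bar S=\emptyset$. In that case the *override* $x\triangleleft S$ is obtained from $x$ by making the literals of $S$ true. Overrides also act on pseudodistributions, and preserve their order.

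Let $\Psi_S(x)$ be the weight of the arcs of $\partial S$ whose tail is false in $x$. It bounds the weight of the clauses that the override newly violates. Let $\Omega_S(x)$ be the weight of the clauses that are violated by $x$ and contain a literal of $S$. Then
$$f(x\triangleleft S)-f(x)\le\Psi_S(x)-\Omega_S(x). \tag{2}$$
This holds clause by clause, so it also holds in pseudoexpectation.

A valid model is *reduced* if its graph is 2-connected, it is in clause form, and $c(\partial S)\ge\delta$ for every nonempty consistent $S$.

**Lemma 3.** *Let $r\ge2$.*

*(a) Every $H$ is $(r,1)$-accurate, and balanced graphs are $(r,0)$-accurate.*

*(b) If $H-X$ is $(r,\gamma)$-accurate, then $H$ is $(r+|X|,\gamma)$-accurate.*

*(c) If every block of $H$ is $(r,\gamma)$-accurate, then so is $H$.*

*(d) For $\gamma\ge\delta$, it suffices to check $(r,\gamma)$-accuracy on reduced models.*

*Proof in the Supplement §7.*

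## 3 SEPARATORS MADE OF SHORT PATHS

The *torso* of a graph on a vertex set $U$ has vertex set $U$. Two vertices are adjacent in it if they are joined by a path with no internal vertex in $U$. An *apex graph* is one that becomes planar after deleting a vertex.

The first lemma is a local form of the decomposition of Demaine et al. (2010).

**Lemma 4.** *There are a constant $s$ and an apex graph $A$, depending only on $k$, with the following property. Every $m$-vertex signed graph $G$ with no $D_k$ signed minor has a set $X$ of at most $s$ vertices such that one of the following holds.*

*(i) Every block of $G-X$ with more than $2m/3$ vertices is balanced.*

*(ii) There is $U\subseteq V(G)\setminus X$ such that the torso of $G-X$ on $U$ has no $A$ minor, and every component of $G-X-U$ has at most $2m/3$ vertices.*

*Proof in the Supplement §8.1.*

From now on, $H$ is a signed graph with at most $n$ vertices and no $D_k$ signed minor. It comes with a nonempty set $U$ of *core* vertices, whose torso $H^\circ$ has no $A$ minor. Each component of $H-U$ then has fewer than $|V(A)|$ neighbors, since they form a clique of $H^\circ$.

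**Lemma 5.** *Let $H$ be 2-connected with nonnegative edge lengths, and suppose that every vertex lies on a frustrated closed walk of length at most $M$. Then there are a union $P$ of $O(\log n)$ paths and cycles, each of length at most $M$, and a separation $(V_1,V_2)$ of $H$ with*
$$V_1\cap V_2\subseteq U\cap P,\qquad |U\setminus V_i|\le\tfrac23|U|\quad(i=1,2).$$
*Proof in the Supplement §8.2.*

## 4 FIXING A SEPARATOR WITH FEW QUERIES

Fix a reduced model $f$ on $H$, a pseudodistribution $\mu$ of sufficiently high order, and a number $K>n^{1/h}$.

Even a path on which few clauses are violated on average can be hard to determine by queries, because it may contain many variables that each flip rarely. We use overrides to remove most such flips, and choose a metric whose short paths avoid the rest.

### 4.1 Cleaning

A *state* consists of a conditioning $\nu$ of $\mu$ and a consistent set $Z$ of literals. The variables of $Z$ are *fixed*. Probabilities in a state refer to $\nu\triangleleft Z$.

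Let $p(u)$ be the probability that $u$ is true. For an arc $a=(u\to v)$, let $y_a$ be the probability that its clause is violated, and set
$$\lambda^+(a)=y_a/p(\bar v),\qquad\lambda(a)=\lambda^+(a)+\lambda^+(\bar a),$$
with $0/0=0$. Thus violations are measured relative to the remaining uncertainty, however small that is.

To *clean* on a set $O$ of variables is to replace $Z$ by a minimizer of
$$J(Z')=\mathbb E_\nu\Big[f(x\triangleleft Z')-f(x)+\frac{\Psi_{Z'}(x)}{4L}\Big]-\delta|Z'|. \tag{3}$$
The minimum is over consistent sets $Z'$ that agree with $Z$ outside $O$ and fix every variable that $Z$ fixes. Neither cleaning nor querying increases $J$ in expectation.

**Lemma 6.** *After cleaning on $O$, the following hold.*

*(a) Each literal $u$ of an unfixed variable of $O$ has $p(u)\ge\delta/(2n)$.*

*(b) For every consistent set $Y$ of literals of $O$,*
$$\sum_{a\subseteq Y}c_a\lambda^+(a)\le O(L)\,c(\partial^*Y).$$
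*Here $\partial^*Y$ omits from $\partial Y$ the arcs whose head is a literal of $Z$ on a variable outside $O$.*

*Proof in the Supplement §9.1.*

### 4.2 Clustering

Let $\Delta(u,v)$ be the probability that the literals $u$ and $v$ differ. An unfixed variable *predicts* an unfixed variable if they have literals $u$ and $v$, respectively, with $\Delta(u,v)\le\frac12\min(p(v),p(\bar v))$. Every unfixed variable predicts itself.

**Lemma 7.** *After cleaning on $O$, let $B$ be a set of unfixed variables of $O$. There is a random partition of $B$ into connected clusters, together with a random twin-closed set of cut arcs within $B$, such that:*

*(a) any two variables in a cluster predict each other;*

*(b) every directed path of uncut arcs within $B$ splits into $O(L^3)$ subpaths, each inside one cluster;*

*(c) each arc $a$ is cut with probability $O(L^2)\lambda(a)$.*

*Proof in the Supplement §9.2.*

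### 4.3 The Query Tree

Given a linear order on the vertices of a graph, $z$ is *weakly $t$-reachable* from $v$ if $z$ is the least vertex of some $v$–$z$ path of length at most $t$. Every graph excluding a fixed minor has an order in which at most $t^{O(1)}$ vertices are weakly $t$-reachable from each vertex, for $t\ge 2$ (van den Heuvel et al., 2017).

Let $\rho_0=O(L^3)$ be the bound in Lemma 7(b), and put $\rho=h\rho_0^h$. Let $w_0$ be the weak reachability bound for $A$-minor-free graphs with $t=2\rho$. Below, weak reachability always refers to $t=2\rho$ and to an order achieving this bound. Put
$$w=|V(A)|\,w_0,\qquad R=h(2\rho+1)+1.$$
All these numbers are $L^{O(h)}$ and do not depend on $K$.

We build a random tree. A node starts with a state, a twin-closed set $F$ of cut arcs, and a *group* $\Gamma$ of unfixed variables. The root has state $(\mu,\emptyset)$, $F=\emptyset$ and $\Gamma=V(H)$.

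An arc is *open* if it is not in $F$ and both its variables are unfixed. For a set $B$ of unfixed variables, let $B^+$ be the set of variables having a literal that is reachable along open arcs from a literal of $B$. For a node of depth $j$, the *inner region* $I$ is obtained by applying this operation $h-j-1$ times to $\Gamma$. The *outer region* is $O=I^+$. Both are computed when the node starts.

To **refine** a family $\mathcal S$ of disjoint subsets of $I$:

1. Clean on $O$. While some variable of $I$ predicts more than $|B|/K$ variables of some $B\in\mathcal S$, query it and clean again. If this takes more than $C_1|\mathcal S|KL^2$ queries, for a large constant $C_1$, the node *stalls* and ends without children.
2. Apply Lemma 7 to the unfixed variables of each $B\in\mathcal S$. Replace $B$ by the resulting clusters, and add the cut arcs to $F$.

The *cluster graph* has a vertex for each current cluster that meets $U$. Two clusters are adjacent if they contain core vertices that are adjacent in $H^\circ$. This graph is a minor of $H^\circ$. The *mass* of a cluster is the number of its vertices in $\Gamma\cap U$.

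A node runs as follows.

1. Refine $\{I\}$.
2. For $R$ rounds, select every cluster that is weakly reachable from clusters of total mass more than $|\Gamma\cap U|/(Rw_0K)$, and refine the selected family.
3. Cut every arc within $I$ that leaves $Z$, together with its twin.
4. Assign each vertex of the cluster graph to the least cluster $z$ within distance $\rho$ of it. Let $\Gamma_z$ consist of the unfixed variables of $\Gamma$ in clusters assigned to $z$. Each $\Gamma_z$ that meets $U$ is the group of a child, which inherits the current state and $F$.

Children then run independently. A node conditions only on its own queries and those of its ancestors.

**Lemma 8.** *The tree has the following properties.*

*(a) A directed path within $I$ that is open after step 3 splits into at most $\rho/h$ subpaths, each inside one final cluster.*

*(b) The group of a child has at most $|\Gamma\cap U|/K$ core vertices, so all depths are less than $h$. The outer region of a child of the root has at most $|U|/K$ core vertices.*

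*(c) The outer regions of a node's children lie in its inner region, and each variable is in at most $w$ of them.*

*(d) When a node starts, $F$ contains every arc whose head is in $\bar Z$ and whose tail is reachable along open arcs from a literal of $I$.*

*(e) A node makes at most $K^2L^{O(h)}$ queries, and stalls with probability at most $(R+1)2^{-L}$.*

*Proof in the Supplement §9.3.*

### 4.4 Short Frustrated Walks

Define the *length* of an edge as the expected number of nodes whose group contains exactly one of its ends. A vertex lies in at most $h$ groups. Hence a path or cycle of length $M$ meets at most $h+M$ groups in expectation.

**Lemma 9.** *Every vertex of $H$ lies on a frustrated closed walk of length at most $M$, where $M=L^{O(h^2)}$ does not depend on $K$. Proof in the Supplement §9.4.*

## 5 TIGHTNESS AT SUBPOLYNOMIAL ORDER

### 5.1 Gluing

Different nodes may fix the same variable to different values, so we cannot simply apply all their overrides. Instead we use them to reconcile solutions of the two sides of a separation.

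**Lemma 10.** *Let $f$ be valid and in clause form on $H$, and let $\nu$ have order $r\ge2$. Let $Z_1,\dots,Z_t$ be consistent sets, let $Y$ be the set of all their variables, and let $Y_0\subseteq Y$ be a set of variables that are constant under $\nu$. Let $(V_1,V_2)$ be a separation with $V_1\cap V_2\subseteq Y$. If both graphs $H[(V_i\cup Y)\setminus Y_0]$ are $(r,\gamma)$-accurate, then*
$$\min f\le\mathbb E_\nu f+2\gamma|E(H)|+\sum_{j=1}^t\mathbb E_\nu\big[2\Psi_{Z_j}+\Omega_{Z_j}\big].$$
*Proof in the Supplement §10.1.*

Lemmas 5, 8, 9 and 10 together give our key inequality.

**Proposition 11.** *There are $1\le\Lambda=L^{O(h^3)}$ and $d=n^{2/h}L^{O(h^3)}$ with the following property. Let $r\ge3$, and suppose that every subgraph of $H$ with at most $\frac34|U|$ core vertices is $(r,\gamma)$-accurate. Then every reduced model on $H$ satisfies*
$$g_{r+d}\le\Lambda\,(g_r-g_{r+d}+n\delta)+\tfrac12g_r+2\gamma|E(H)|.$$
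*Proof in the Supplement §10.2.*

### 5.2 Proof of Theorem 1

Take a subgraph $G$ on $m$ vertices, and assume accuracy for all subgraphs on at most $2m/3$ vertices. Apply Lemma 4. By Lemma 3(b), it suffices to treat $G-X$. In case (i), Lemma 3(a) and (c) finish the step.

In case (ii), the subgraphs of $G-X$ with no core vertex are accurate by Lemma 3(c). Suppose that those with at most $3t/4$ core vertices are $(r,\gamma)$-accurate, where $r\ge3$. Let $\gamma_i$ be least such that those with at most $t$ core vertices are $(r+id,\gamma_i)$-accurate. Then $\gamma_0\le1$. Proposition 11 and Lemma 3(d) give
$$\gamma_{i+1}\le\max\Big\{\gamma,\ \frac{(\Lambda+\frac12)\gamma_i+2\gamma+\Lambda n\delta}{\Lambda+1}\Big\}.$$
So the excess of $\gamma_i$ over $4\gamma+2\Lambda n\delta$ shrinks by a factor $1-1/(2\Lambda+2)$ at each step. The subgraphs with at most $t$ core vertices are therefore $(r+O(\Lambda Ld),\,4\gamma+3n^2\delta)$-accurate.

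We use this $O(\log n)$ times for each of the $O(\log n)$ increases in $m$. The total order is $n^{2/h}L^{O(h^3)}$, which is at most (1) for large $C$. The final value of $\gamma$ is at most $4^{O(\log^2n)}\delta$. This is at most $\varepsilon/n^2$ for large $C_0$. □

### 5.3 Proof of Theorem 2

For (i), the class excludes some $D_k$. Let $x^\star$ be the MAP configuration and let $D(x)$ be the Hamming distance from it. By integrality and uniqueness, $x^\star$ also minimizes $f-D/n$.

Apply Theorem 1 to $(f-D/n)/W$ with $\varepsilon=1/(2nW)$ and
$$h=\big\lceil(\log n/\log\log (nW))^{1/4}\big\rceil.$$
This gives the stated order. (If $\log\log(nW)>\log n$, the stated order exceeds $n$ and there is nothing to prove.)

Let $\mu$ be optimal for $f$ at this order. Since $\mathbb E_\mu f\le f(x^\star)$, we obtain $\mathbb E_\mu D\le\frac12$. Every local marginal of $\mu$ therefore puts mass at least $\frac12$ on $x^\star$. It follows that $2\mu$ minus the point mass at $x^\star$ is a pseudodistribution of the same order. It is again optimal, and its expected distance is doubled. We can repeat this indefinitely, so $\mathbb E_\mu D=0$.

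Part (ii) is proved in the Supplement §11. □

## 6 CONCLUSION

For binary pairwise models with polynomially bounded integer potentials and a unique optimum, we have determined which signed-minor-closed classes admit tight relaxations of subpolynomial order. They are the classes that omit a planar signed graph. For unsigned graphs, omitting a planar minor is equivalent to bounded treewidth. With signs, the same condition admits many classes of very large treewidth.

We do not know whether a polylogarithmic order suffices. For models with ties, or with arbitrary real potentials, we prove a small gap rather than exact tightness. We also do not characterize the classes on which a fixed order is tight.

---

# APPENDIX: SUPPLEMENTARY MATERIAL

The remaining proofs are arranged as follows.

- §7 Reductions
- §8 Graph-theoretic Results from §3
- §9 Analysis of the Query Tree
- §10 Gluing and the Key Inequality
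- §11 The Lower Bound for Planar Models

## 7 Reductions

*Proof of Lemma 3.* (a) Rounding the variables independently changes each edge term by at most 1. The balanced case is Lemma 8 of Rowland et al. (2017).

(b) Query the variables of $X$.

(c) Suppose that $f=f_1+f_2$, where the two parts share only the variable $x_i$. Move a multiple of $x_i$ between them so that $f_2$ has the same minimum for both values of $x_i$. Then $\min f=\min f_1+\min f_2$, and so $g_r(f)\le g_r(f_1)+g_r(f_2)$. The same holds if they share no variable.

(d) We use induction on the size of the graph. By (a) and (c), we may assume that it is 2-connected. Write $f$ as a constant, plus nonnegatively weighted clause violations, plus $\sum_u b_u u$ over literals $u$ with all $b_u\ge0$. Choose the constant as large as possible.

Suppose that some $b_u>0$, and let $S$ be the set of literals reachable from $\bar u$. For a directed walk $\bar u=u_0\to\dots\to u_t$ we have
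$$u+u_t+\sum_i u_{i-1}\bar u_i=1+\sum_i\bar u_{i-1}u_i .$$
The products on the right are violations of the other clauses on the same edges. By maximality of the constant, $b_v=0$ for all $v\in S$. In particular $u\notin S$. This forces $S$ to be consistent, since paths from $\bar u$ to $v$ and to $\bar v$ would give, by twins, a path to $u$. Overriding by $S$ sets every term on its variables to zero.

If instead all $b_u=0$ and the model is not reduced, then some nonempty consistent $S$ has $c(\partial S)<\delta$.

In either case, overriding by $S$ raises the value of any pseudodistribution by at most $\delta$. So $g_r(f)$ exceeds the gap of the restricted model by at most $\delta$. The restricted model has fewer edges and $\gamma\ge\delta$, so induction applies. □

## 8 Graph-theoretic Results from §3

A *model* of a minor is its family of branch sets. We use four published results.

- **(G1)** (Geelen et al., 2009.) For every $l$ and all sufficiently large $t$, suppose that a graph has a $K_t$ model but no odd $K_l$ minor. Then one can delete fewer than $8l$ vertices so that the block meeting all untouched branch sets is bipartite.
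- **(G2)** (Robertson and Seymour, 1995, §5.) Suppose that a graph has a $K_t$ model and a vertex set $S$ with $|S|\le t/3$. Suppose that no set of fewer than $|S|$ vertices separates $S$ from a branch set that it avoids. Then there is a $K_{|S|}$ model with one vertex of $S$ in each branch set.
- **(G3)** (Grohe, 2003.) Every $K_t$-minor-free graph has a tree decomposition in which each torso, after deleting $O_t(1)$ vertices, has the following property: every minor of radius $q\ge1$ has treewidth $O_t(q)$. In particular, what remains excludes a fixed apex graph as a minor.
- **(G4)** (Fomin et al., 2011.) For an apex graph $A$, every connected $A$-minor-free graph of treewidth at least $c_Ag$ can be turned into $\Theta_g$ by contractions alone. Here $\Theta_g$ is the triangulated $g\times g$ grid with one corner joined to the whole border.

### 8.1 Proof of Lemma 4

Choose $l\ge4$ such that the all-repulsive $K_l$ has $D_k$ as a signed minor, and put $a=16l$. We may assume that $m$ is large and that (i) fails for every set of at most $2a$ vertices. For each such set $S$, let $\beta(S)$ be the component of $G-S$ with more than $2m/3$ vertices. Fix $t\ge4a$ large enough for (G1).

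**Clique models can be cut off.** We claim that for every $K_t$ model in $G$, there is a set $S_0$ of at most $a$ vertices such that $\beta(S_0)$ contains no branch set.

Subdivide each attractive edge once, so that frustrated cycles become odd cycles. The resulting graph has no odd $K_l$ minor. Apply (G1). Since (i) fails, the large unbalanced block that survives is different from the bipartite block. At most one further vertex separates the two. Replacing each deleted subdivision vertex by its two neighbors gives $S_0$.

**A torso without a large clique minor.** Call $U$ *good* if every component of $G-U$ has at most $m/3$ vertices, and the torso $T$ on $U$ has a model in $G$ in which each vertex lies in its own branch set. The set $V(G)$ is good. Let $U$ be a minimal good set, and suppose that $T$ has a $K_t$ model $\mathcal M$.

Lift $\mathcal M$ to $G$ and take $S_0$ from the claim. Let $S\subseteq U$ consist of the vertices whose branch sets meet $S_0$. The members of $\mathcal M$ that avoid $S$ lie in one component $D$ of $G-S$.

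We have $D\ne\beta(S)$. Indeed, $\beta(S\cup S_0)$ contains a vertex of $U$. If $D=\beta(S)$, this vertex would be joined in $T-S$ to such a member. Lifting the path would put a lifted branch set inside $\beta(S_0)$. Hence $|D|<m/3$.

Now choose $S\subseteq U$ of minimum size such that some member of $\mathcal M$ lies in a component $D$ of $G-S$ with $|D|<m/3$. Then $|S|\le a$, the neighborhood of $D$ is $S$, and $D$ contains at least $3a$ members of $\mathcal M$.

In $T[(D\cap U)\cup S]$, no smaller set separates $S$ from one of these members while avoiding it. Such a set would cut off a subset of $D$ in $G$, contrary to the choice of $S$. By (G2), this graph has a clique model rooted at $S$. So $U\setminus D$ is good, a contradiction. Thus $T$ has no $K_t$ minor.

**Removing apices.** Apply (G3) to $T$. The neighborhood of each component of $G-U$ is a clique of $T$, so we can attach that component to a bag containing its neighborhood. By the usual centroid argument, there is a bag $U_0$ such that every component of $G-U_0$ has at most $m/2$ vertices. The torso of $G$ on $U_0$ is a subgraph of the torso of this bag. Let $X$ be the vertices that (G3) deletes from it. Then (ii) holds with core $U_0\setminus X$. □

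### 8.2 Proof of Lemma 5

Choose a maximal family of disjoint frustrated cycles of length at most $M$. Every vertex is within distance $M$ of one of them. Take a shortest path forest rooted at their vertices. Partition the non-root vertices into heavy paths, by joining each vertex to a child with the largest subtree. Each path to a root meets at most $\log_2n+1$ heavy paths.

Call the cycles and the heavy paths *parts*. Each has length at most $M$, and the core vertices of a part are connected in $H^\circ$. Contract these sets to obtain a connected $A$-minor-free graph $Q$.

If $Q$ has treewidth $O(\log n)$, then the core vertices of $O(\log n)$ parts split $H^\circ$ into components of size at most $|U|/2$. Group the components into two sides. Since the neighborhood of each component of $H-U$ is a clique of $H^\circ$, this extends to the required separation of $H$.

Otherwise, put $\ell=\lceil\log_2n\rceil+10$. By (G4), $Q$ contracts to $\Theta_g$ with $g\ge10\ell(k+1)$. We find a $D_k$ signed minor.

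**Positions.** Each core vertex now has a position in the grid. We work away from the border and measure distance in the maximum norm. Let $B_p$ consist of the core vertices at position $p$, together with all components of $H-U$ adjacent to them. We use three facts.

- Each $B_p$ is connected, and so is $B_p\cup B_{p'}$ for grid neighbors $p,p'$.
- $B_p$ and $B_{p'}$ are disjoint if $p,p'$ are at distance at least 2.
- Consecutive core vertices on a path of $H$ have positions at distance at most 1.

For $i,j\in\{1,\dots,k\}$, the *square* $(i,j)$ is the union of the sets $B_p$ with $p$ within $3\ell$ of $(10\ell i,10\ell j)$. Contract each square to a vertex. For two neighboring squares, their *box* is the union of the sets $B_p$ with $p$ within $2\ell$ of the midpoint of their centers. Distinct boxes are disjoint, and a box meets only its own two squares.

**One doubled edge per box.** Follow the forest from a core vertex at the midpoint to a frustrated cycle. This meets at most $\log_2n+2$ parts, so the cycle lies in sets $B_p$ with $p$ within $\ell-8$ of the midpoint.

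We claim that, inside the box, no single vertex $z$ separates the cycle from the two contracted squares. Choose a radius between $\ell$ and $2\ell-2$ such that the sets $B_p$ on the ring of that radius avoid $z$. Since $H$ is 2-connected, there is a path from the cycle to this ring that avoids $z$, and we stop it on first reaching a core vertex of the ring. Continue around the ring, and then along a row or column whose sets avoid $z$, to a square other than $z$. This proves the claim.

By Menger's theorem, two disjoint paths in the box join the cycle to the two squares. Contract them. Since the cycle is frustrated, its two arcs give parallel edges of opposite signs. Doing this in every box produces $D_k$, a contradiction. □

## 9 Analysis of the Query Tree

### 9.1 Proof of Lemma 6

Let $S$ be a consistent set of literals of $O$, and put $Z'=(Z\setminus\bar S)\cup S$. Let $b(S)$ be the sum of $c_ap(\bar u)$ over the arcs $a=(u\to v)\in\partial S$ with $v\notin Z'$. As in (2), passing from $Z$ to $Z'$ raises the expected energy by at most $b(S)-\mathbb E_{\nu\triangleleft Z}\Omega_S$.

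It raises $\mathbb E_\nu\Psi$ by at most $2b(S)$. To see this, take an arc $a=(u\to v)$ of $\partial Z'\setminus\partial Z$. If $u\notin Z$, then $u\in S$, and the contribution of $a$ is at most its term in $b(S)$. If $u\in Z$, then $v\in Z$ and $\bar v\in S$. In that case the twin of $a$ contributes the full weight $c_a$ to $b(S)$.

Minimality of $J$ now gives
$$\mathbb E_{\nu\triangleleft Z}\Omega_S+\delta(|Z'|-|Z|)\le\big(1+\tfrac1{2L}\big)\,b(S). \tag{4}$$
For (a), take $S=\{\bar u\}$, for which $b(S)\le np(u)$.

For (b), put $t(u)=p(\bar u)+\delta/(2n)$ and $\varphi(u)=t(u)^{1/L-1}$. Note that $t(u)^{1/L}=\Theta(1)$. Integrate (4) over the sets $S=\{u\in Y:\varphi(u)>\tau\}$ for $\tau>0$. Writing $a=(u\to v)$, we obtain
$$\sum_{a\subseteq Y}c_ay_a\varphi(v)\le\big(1+\tfrac1{2L}\big)\Big[\sum_{a\subseteq Y}c_a\,p(\bar u)\big(\varphi(u)-\varphi(v)\big)^++O\big(c(\partial^*Y)\big)\Big].$$
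If $z=t(u)/t(v)<1$, then concavity of $z^{1/L}$ and the bound $t(v)-t(u)\le y_a$ give
$$p(\bar u)\big(\varphi(u)-\varphi(v)\big)\le t(v)^{1/L}\big(z^{1/L}-z\big)\le\big(1-\tfrac1L\big)\varphi(v)\,y_a .$$
Since $(1+\frac1{2L})(1-\frac1L)\le1-\frac1{2L}$, the sum on the right can be absorbed into the left at the cost of a factor $2L$. Finally, by (a), either $y_a=0$ or $\varphi(v)=\Omega(1/p(\bar v))$. □

### 9.2 Proof of Lemma 7

Let $\omega=c/L$ for a small constant $c$. We first give labels to literals.

**Buckets.** The log-odds $o(u)=\log(p(u)/p(\bar u))$ have absolute value $O(L)$. Split them into buckets of width $\omega$ with a uniformly random offset. Cut $a=(u\to v)$ if $\lambda(a)>\omega$, or if the bucket decreases along $a$.

When $\lambda(a)\le\omega$, the bound $p(u)-p(v)\le y_a$ gives $o(u)-o(v)\le2\lambda(a)$. So $a$ is cut with probability $O(L)\lambda(a)$.

**Within a bucket.** Let $\sigma$ be the least of all values $p(u)$ and $p(\bar u)$ for $u$ in the bucket. The values $p(u)$ in the bucket differ by at most $2\omega\sigma$. An arc inside the bucket has $y_a\le2\sigma\lambda(a)$. If it is uncut, then
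$$\Delta(u,v)=2y_a+p(v)-p(u)\le6\omega\sigma.$$

The function $\Delta$ is a pseudometric. Color the bucket with $O(\log n)$ colors so that each color class splits into *cells* of diameter $O(\omega\sigma\log n)$, at mutual distance more than $20\omega\sigma$. This is standard (see Linial and Saks, 1993). Grow a ball in steps of $20\omega\sigma$ until its size fails to double, make it a cell, and defer the next shell to later colors.

For each color $i$, let $t_i(u)$ be the minimum, over literals $z$ of color $i$, of the probability that $z$ is true and $u$ is false. Then $t_i(v)\le t_i(u)+y_a$. Choose $\tau$ uniformly in $[0,\omega\sigma]$, and cut $a$ if $t_i(u)\le\tau<t_i(v)$ for some $i$. This has probability $O(L^2)\lambda(a)$.

The *rank* of $u$ is the least $i$ with $t_i(u)\le\tau$. It exists, because $t_i(u)=0$ for the color of $u$. The literal $u$ is within distance $4\omega\sigma$ of a unique cell whose color is its rank. That cell is its label.

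Along an uncut arc inside the bucket, the rank cannot increase. If it stays the same, then so does the label, because $4+6+4<20$. There are $O(L^2)$ buckets, so the label changes $O(L^3)$ times along any uncut directed path. Literals with equal labels are at distance at most $\sigma/2$ when $c$ is small.

**From literals to variables.** Cut the twins of all cut arcs. Label each variable by the unordered pair of labels of its literals, and let the clusters be the connected components of the label classes. Then (a) and (c) hold. Applying the bound above to a path and to its twin gives (b). □

### 9.3 Proof of Lemma 8

By Lemma 7(a) and the stopping rule, refining $B$ produces clusters of size at most $|B|/K$. Since $K^h>n$, each variable belongs to at most $h$ successive clusters at a node, counting $I$.

(a) Apply Lemma 7(b) at each of these at most $h$ nested refinements.

(b) We show that, in the final cluster graph, the ball of radius $2\rho$ around any cluster $B$ has mass at most $|\Gamma\cap U|/K$.

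Take a cluster $B'$ in this ball, and a path of length at most $2\rho$ from $B'$ to $B$. At most $h(2\rho+1)<R$ clusters, present or past, contain a cluster of this path. Each of them is selected at most once. So there is a round in which none of them is selected.

In that round, the path projects to a walk in the cluster graph. The least cluster $z$ of this walk is unselected, and it is weakly reachable from the clusters containing $B$ and $B'$. Given $B$, there are $R$ choices of round and at most $w_0$ choices of $z$. Each choice accounts for mass at most $|\Gamma\cap U|/(Rw_0K)$. This proves the bound on balls, and with it the bound on groups.

Now take a variable $i$ in the outer region of the child with group $\Gamma_z$. It is joined to $\Gamma_z$ by at most $h$ open directed paths. These lie in $I$, since open arcs only disappear. Let $B'$ be the cluster in which this walk starts. Extend the walk inside $B'$ so that it starts at a core vertex.

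By (a), the last core vertex $i^*$ of the walk lies in a cluster within distance $\rho$ of $B'$. That cluster is within distance $2\rho$ of $z$. At the root every core vertex counts towards mass, which gives the rest of (b).

(c) Since $z$ is the least cluster within distance $\rho$ of $B'$, it is weakly reachable from the cluster of $i^*$. Either $i^*=i$, or $i^*$ is a neighbor of the component of $H-U$ containing $i$. So $i$ lies in at most $|V(A)|w_0=w$ of the outer regions.

(d) This is vacuous at the root. Consider such an arc at a child. If its head was fixed when the parent started, apply (d) to the parent. Otherwise, either the arc was already cut, or it was open and both its variables lie in the parent's inner region. In the last case its twin leaves $Z$, so it is cut in step 3.

(e) A selected family has at most $Rw_0^2K$ members. Let $\pi_i$ be the smaller of the probabilities of the two literals of variable $i$, and consider
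$$\sum_{B\in\mathcal S}\frac1{|B|}\sum_{i\in B}\log\Big(\pi_i+\frac{\delta}{2n}\Big).$$
This quantity ranges over an interval of length $O(|\mathcal S|L)$. Cleaning increases none of its terms, and by concavity no query increases a term in expectation.

Querying a variable that predicts $i$ at least halves $\pi_i$ in expectation. By Lemma 6(a) and Jensen's inequality, the logarithm for $i$ then drops by at least $\log\frac43$ in expectation. So each query lowers the sum by $\Omega(1/K)$ in expectation.

From any state, the loop therefore ends within $O(|\mathcal S|KL)$ queries with probability at least $\frac12$. Hence each of the $R+1$ refinements stalls with probability at most $2^{-L}$. □

### 9.4 Proof of Lemma 9

Let $\chi_j(a)$ be the expected number of nodes of depth $j$ that cut $a$. Put
$$\psi_j=\sum_{i<j}w^{-i}\chi_i,\qquad\mathrm{vol}_j(X)=\sum_{a\subseteq X}c_a\psi_j(a).$$
By Lemma 8(c), $\chi_j\le w^j$, and so $\psi_h\le h$.

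**Step 1: few arcs are cut.** Let $Y_1\supseteq X$ and $Y_2\supseteq\bar X$ be consistent sets of literals. At a node, let $Y_0$ be the set of literals that are reachable from literals of $I$ along arcs that are open when the node starts.

By Lemma 8(d), every arc of $\partial^*(Y_i\cap Y_0)$ either belongs to $\partial Y_i$, or lies in $Y_i$ and was cut by an ancestor. Its tail is on a variable of the outer region.

An arc cut by the node has both its variables in $I$. By Lemma 7(c), each refinement cuts it with probability $O(L^2)\lambda(a)$. An arc cut in step 3 has $\lambda(a)\ge1$ in the final state. Apply Lemma 6(b) to $Y_1\cap Y_0$ and $Y_2\cap Y_0$ in each of these states. The expected weight of the arcs in $X$ that the node cuts is then at most
$$O(RL^3)\sum_{i=1,2}c\big(\partial^*(Y_i\cap Y_0)\big).$$

Sum this over the nodes of depth $j$. By Lemma 8(c), a node of depth $j'$ has at most $w^{j-j'}$ descendants of depth $j$ whose outer region contains a given variable. After dividing by $w^j$, we get
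$$\mathrm{vol}_{j+1}(X)\le b\sum_{i=1,2}\big[c(\partial Y_i)+\mathrm{vol}_j(Y_i)\big],\qquad b=O(RL^3). \tag{5}$$

For consistent $X$, define $\kappa_0(X)=0$ and
$$\kappa^+_{j+1}(X)=\min_{Y\supseteq X\text{ consistent}}\big[c(\partial Y)+\kappa_j(Y)\big],\qquad\kappa_{j+1}(X)=\kappa^+_{j+1}(X)+\kappa^+_{j+1}(\bar X).$$
Each $\kappa_j$ is monotone and invariant under negation. By (5) and induction, $\mathrm{vol}_j\le b^j\kappa_j$. Since the model is reduced, $\delta\le\kappa_j(X)\le4^{h+1}n^2$ for nonempty $X$ and $1\le j\le h$.

**Step 2: region growing.** Let $X$ be nonempty and consistent. Choose the largest $j\in\{1,\dots,h\}$ with $\kappa_j(X)\ge8\kappa_{j-1}(X)$. Then $\kappa_h(X)\le8^h\kappa_j(X)$. Replacing $X$ by $\bar X$ if necessary, assume that $\kappa_j^+(X)\ge\kappa_j(X)/2$.

Let $X_t$ be the set of literals at directed $\psi_h$-distance at most $t$ from $X$, and put $T=h+9(8b)^h$. We claim that $X_T$ is inconsistent or that $\kappa_i(X_T)>2\kappa_i(X)$ for some $i$.

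Otherwise, for every $t\le T$,
$$c(\partial X_t)\ge\kappa_j^+(X)-\kappa_{j-1}(X_t)\ge\kappa_j(X)/4 .$$
An arc that leaves $X_t$ for some $t\le T-h$ lies in $X_T$, and it leaves $X_t$ for a range of $t$ of length at most $\psi_h(a)$. Integrating,
$$\mathrm{vol}_h(X_T)\ge(T-h)\kappa_j(X)/4>2b^h\kappa_h(X)\ge b^h\kappa_h(X_T).$$
This contradicts Step 1, and the claim follows.

Start from a literal of a given vertex and repeat this step. After $O(h(L+h))$ steps the set is inconsistent. Ignoring directions, we obtain a walk from some literal to its negation that passes through a literal of the given vertex. Its projection to $H$ is a frustrated closed walk. It consists of $O(h(L+h))$ directed paths, each of $\psi_h$-length at most $T$.

**Step 3: lengths.** Let $Q$ be one of these directed paths. A *run* at a node is a maximal subpath of $Q$ that lies in the node's group and uses no arc cut by an ancestor. Let $N_j$ be the expected total number of runs at depth $j$, so $N_0=1$.

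Split each run at the arcs that the node cuts. By step 3 of the node, the unfixed literals in each piece are consecutive. By Lemma 8(a), each piece gives at most $\rho$ runs in the children. Hence
$$N_{j+1}\le\rho\Big(N_j+\sum_{a\in Q}\chi_j(a)\Big)\le\rho\,(N_j+w^hT).$$
An edge of $Q$ with exactly one end in a group is next to an end of a run. So the length of $Q$ is at most $2\sum_{j<h}N_j=L^{O(h^2)}$. □

## 10 Gluing and the Key Inequality

### 10.1 Proof of Lemma 10

**Solutions of the two sides.** Let $H'$ be an $(r,\gamma)$-accurate subgraph. Consider true distributions on $H'$ with the same singleton marginals as $\nu$. On an edge $e$, both clauses have the same excess violation probability $\xi_e$ over $\nu$.

For any weights $\alpha\in[0,1]^{E(H')}$, some such distribution has $\sum_e\alpha_e\xi_e\le\gamma|E(H')|$. This follows from LP duality, since the multipliers of the singleton constraints are singleton potentials. By the minimax theorem, a single distribution has $\sum_e\xi_e^+\le\gamma|E(H')|$.

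Apply this to the two graphs in the statement, and extend by the constant values on $Y_0$. We obtain random assignments $x^1$ on $V_1\cup Y$ and $x^2$ on $V_2\cup Y$.

**The glued solution.** Outside $Y$, let $x$ copy the assignment of the appropriate side. For a variable of $Y$, its *preferred* literal is the one in the first set $Z_j$ that fixes it. Make this literal true in $x$ exactly when it is true in $x^1$ or in $x^2$.

Assign each clause to a side that contains it. Suppose that $\bar u\vee v$ belongs to side 1, and is violated by $x$ but not by $x^1$. By symmetry, we may assume that $u$ is false in $x^1$ and true in $x$. Then $u$ is preferred, say because of $Z_j$, and $u$ is true in $x^2$. There are three cases.

- *$v\notin Z_j$.* The arc $u\to v$ leaves $Z_j$, and its tail is false in $x^1$.
- *$v\in Z_j$ and $v$ is false in $x^2$.* The clause lies within $Y$, contains a literal of $Z_j$, and is violated by $x^2$.
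- *$v\in Z_j$ and $v$ is true in $x^2$.* Since $v$ is false in $x$, the literal $\bar v$ is preferred, because of some $Z_{j'}$ with $j'<j$. That set does not contain $\bar u$. So the arc $\bar v\to\bar u$ leaves $Z_{j'}$, and its tail is false in $x^2$.

Side 2 is symmetric. The first and third cases together cost at most $\sum_j[\Psi_{Z_j}(x^1)+\Psi_{Z_j}(x^2)]$, whose expectation depends only on singleton marginals. The second case costs at most $\sum_j\mathbb E_\nu\Omega_{Z_j}$ plus excess terms. Overall, each $\xi_e^+$ of each side is charged with weight at most 1. Taking expectations gives the lemma. □

### 10.2 Proof of Proposition 11

Take $M$ from Lemma 9. Let $N=L^{O(h^2)}$ be a large constant times $(h+M)\log n$, rounded up, and put $K=12Nn^{1/h}$. Let $d$ be $hN^h$ times the query bound of Lemma 8(e). Let $\mu$ be optimal at order $r+d$, and put $\eta=g_r-g_{r+d}$.

Use the query tree of $\mu$ to define edge lengths. Lemmas 9 and 5 give $P$ and $(V_1,V_2)$, which are not random. In expectation, at most $N/4$ groups meet $P$.

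**Exploring the nodes that meet $P$.** Run the root. Then, recursively, run the first $N$ children whose groups meet $P$. Each answer is drawn from $\mu$ conditioned on all earlier answers. However, each node takes its decisions using only its own queries and those of its ancestors.

At most $d$ queries are made, so the final conditioning $\nu$ has order at least $r$. By consistency of $\mu$, each single branch has the same law as in §4.3.

Index the branches by sequences $\sigma$ of fewer than $h$ child numbers. There are at most $N^h$ sequences. Let $Z_\sigma$ be the set of fixed literals at the end of the last node on branch $\sigma$. Thus $Z_\emptyset$ belongs to the root and is contained in every $Z_\sigma$.

**The fixed sets are cheap.** The pseudodistribution $\nu\triangleleft Z_\sigma$ has order at least $r$, so its value is at least $\min f-g_r$. Averaging over the exploration,
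$$\mathbb E\big[f(x\triangleleft Z_\sigma)-f(x)\big]\ge-\eta .$$
The quantity (3) starts at zero and does not increase in expectation along a branch. Together with (2), this gives
$$\mathbb E\,\Psi_{Z_\sigma}\le4L(\eta+n\delta),\qquad\mathbb E\,\Omega_{Z_\sigma}\le5L(\eta+n\delta). \tag{6}$$

**Success.** The exploration *succeeds* if no explored node stalls or has more than $N$ children meeting $P$. By Lemma 8(e) and Markov's inequality, this has probability at least $\frac12$.

On success, we explore every node whose group contains a given core vertex of $P$. The last of these has no child containing the vertex, so it fixes the vertex. Hence the set $Y$ of variables of the sets $Z_\sigma$ contains $V_1\cap V_2$.

Let $Y_0$ be the set of variables of $Z_\emptyset$. By Lemma 8(b) and (c), $Y\setminus Y_0$ has at most $N|U|/K\le|U|/12$ core vertices. So each set $(V_i\cup Y)\setminus Y_0$ has at most $\frac34|U|$ core vertices, and Lemma 10 applies to $\nu\triangleleft Z_\emptyset$.

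Overriding by $Z_\emptyset$ increases no $\Psi_{Z_\sigma}$. It increases $f$ and each $\Omega_{Z_\sigma}$ by at most $\Psi_{Z_\emptyset}$. Therefore, on success,
$$\min f\le\mathbb E_\nu f+2\gamma|E(H)|+(N^h+3)\sum_\sigma\mathbb E_\nu\big[\Psi_{Z_\sigma}+\Omega_{Z_\sigma}\big].$$
On failure, we use $\min f\le\mathbb E_\nu f+g_r$.

Now average over the exploration. Since $\Psi$ and $\Omega$ are nonnegative, (6) gives the proposition with $\Lambda=9LN^h(N^h+3)$. □

## 11 The Lower Bound for Planar Models

*Proof of Theorem 2(ii).* Let $m\ge8$ be a multiple of 4, and put $f_0=(x_1+\dots+x_m-1)^2$. On any set of at most $m/2$ variables, let each variable be the only 1 with probability $2/m$, and otherwise let all be 0. This is a pseudodistribution of order $m/2$ with $\mathbb Ef_0=-1$.

To make the model planar, draw $m$ wires so that each pair crosses once, and introduce a variable for each wire segment. At a crossing with incoming segments $a,b$ and outgoing segments $a',b'$, add a variable $z$. For each of the triples $(a,b,z)$, $(a,z,b')$ and $(b,z,a')$, with sum $s$, add a new variable $e$ inside its triangle, with penalty $2m(s-2e)^2$. Zero penalty forces $a'=a$ and $b'=b$, and determines the added variables. Put the term $2x_ix_j$ of $f_0$ on the edge $ab$ where wires $i$ and $j$ cross, and put the linear terms on the first segments.

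This gives a planar model $f\ge0$ on $n=O(m^2)$ variables, with minimum zero. In configurations of zero penalty, every variable is a function of at most two of $x_1,\dots,x_m$. So the pseudodistribution above induces one of order $m/4$ with $\mathbb Ef=-1$.

Let $D$ be the Hamming distance from one minimizer of $f$. The model $(n+1)f+D$ is planar, so its signed graph belongs to $\mathcal C$. It has polynomially bounded integer potentials and a unique minimizer, of value zero. Its relaxation of order $m/4=\Omega(\sqrt n)$ has value at most $-1$. □
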